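# The Sharp Worst-Case Regret of Empirical Bayes Estimation in Exponential Families with Monotone Ends

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study empirical Bayes estimation of the natural parameter of a continuous exponential family. The carrier satisfies the endpoint conditions of Gupta and Li (2001), and the prior lives on a compact interval interior to the natural parameter space. Put $\lambda_n=\ln n/\ln\ln n$. For every such carrier, however irregular, we construct estimators with maximum regret at most $(1/16+o(1))\lambda_n^4/n$. The earlier bound was $O(n^{-1}(\ln n)^7(\ln\ln n)^2)$. The new bound equals the minimax regret asymptotically when the sample space is $(0,1)$ and the carrier has positive finite limits at both ends. Hence neither the rate nor the constant can be improved under these conditions. For carriers on $(0,1)$ with power-law ends we find the exact minimax constant, both for bounded priors and for unbounded priors with tails of order $\exp(-|\theta/\tau|^\gamma)$, $\gamma>1$.

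*AMS Subject classification:* Primary 62C12; secondary 62C20, 42C05.

*Key words and phrases:* Empirical Bayes; exponential family; minimax regret; exact constant; orthogonal polynomials.

## 1 Introduction

Let $X$ have density
$$f(x|\theta)=c(\theta)e^{\theta x}h(x),\qquad a<x<b. \tag{1}$$
The carrier $h$ is known, measurable, and bounded away from zero on compact subsets of $(a,b)$. The natural parameter space $\Omega_0$ has nonempty interior, and $\theta$ has an unknown prior $G$. Write $\alpha_G(x)=\int c(\theta)e^{\theta x}dG(\theta)$. The marginal density of $X$ is $f_G=\alpha_Gh$, and the Bayes estimator under squared error loss is $\phi_G=\alpha_G'/\alpha_G$.

An empirical Bayes estimator $\phi_n(x)$ also uses independent past observations $X_1,\dots,X_n$ from $f_G$. Its regret is its risk minus the Bayes risk, and equals
$$r(\phi_n,G)=E\int(\phi_n-\phi_G)^2f_G\,dx. \tag{2}$$
The minimax regret over a class $\mathcal G$ is $r_n^*(\mathcal G)=\inf_{\phi_n}\sup_{G\in\mathcal G}r(\phi_n,G)$. Let $\mathcal G_\infty$ be the class of all priors on a nondegenerate interval $\Theta=[\theta_1,\theta_2]$ interior to $\Omega_0$.

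Say that $h$ *tapers* at an endpoint if $h/g\to1$ there, for some positive function $g$ that does not increase as $x$ approaches the endpoint. Condition $(*)$ means that one of the following holds.

- **(I)** $(a,b)=\mathbb R$ and $h$ tapers at both ends.
- **(II)** $(a,b)=(0,\infty)$, $h$ tapers at $0$, and $h/g\to1$ at $\infty$ for a positive nondecreasing $g$.
- **(III)** $(a,b)=(0,1)$ and $h$ tapers at both ends.

These contain the three cases of Gupta and Li (2001). The requirement that $\Theta$ be interior to $\Omega_0$ is also used in the proof of their Lemma 3.3.

The problem goes back to Robbins (1956). Singh (1979) and Pensky (1998) obtained rates by kernel and wavelet methods. Gupta and Li (2001) proved the upper bound $O(n^{-1}(\ln n)^7(\ln\ln n)^2)$ in Cases I and II, and $O(n^{-1}(\ln n)^6(\ln\ln n)^3)$ in Case III. They also gave a lower bound of order $1/n$ for differentiable $h$; see also Li, Gupta and Liese (2005).

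The sharper results known to us concern particular families. For normal means, Jiang and Zhang (2009) reached $(\ln n)^5/n$. With bounded priors, the exact order for that family is $\lambda_n^2/n$, where
$$\lambda_n=\ln n/\ln\ln n.$$
The lower bound is due to Polyanskiy and Wu (2021), who also settled the Poisson family, and the upper bound to Chen and Wu (2026).

We determine the best rate that $(*)$ can guarantee. It is $\lambda_n^4/n$, and the best constant is $1/16$. The worst families are thus harder than the normal family by a factor of order $\lambda_n^2$. We also obtain exact asymptotics under the following condition.

- **(P)** $(a,b)=(0,1)$, and $h(x)/\{x^{\beta_0}(1-x)^{\beta_1}\}$ has positive finite limits at $0$ and $1$, for some $\beta_0,\beta_1>-1$.

Under (P) we prove
$$r_n^*(\mathcal G_\infty)\sim\kappa\,\frac{\lambda_n^4}{n},\qquad \kappa=\frac1{32}\Big(\frac1{1+\beta_0}+\frac1{1+\beta_1}\Big). \tag{3}$$
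For unbounded priors with tails of order $\exp(-|\theta/\tau|^\gamma)$, $\gamma>1$, the constant is multiplied by $(\gamma/(\gamma-1))^4$.

Several ideas come from earlier work. Chen and Wu (2026) used polynomials orthonormal for $h/\alpha_G$ in the normal model, and studied their triangular differentiation matrix by integration by parts. Polyanskiy and Wu (2021) obtained lower bounds by perturbing a prior in many orthogonal directions. The Hilbert–Schmidt norm of differentiation appears in Dörfler (1987) as a bound for Markov constants. Our main new tool is a sharp bound on that norm for rough unimodal weights (Lemma 3.3). Its proof uses a dilation identity of a kind familiar from random matrix theory.

Section 2 gives the lower bounds. Section 3 constructs the estimator and states the main theorem. Examples follow in Section 4, proofs in Section 5, and comparisons in Section 6. Throughout, $n$ is large, and $C$ denotes constants that do not depend on $n$, the degree $m$, the unknown prior or the data.

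## 2 Lower Bounds on the Regret

Except in Theorem 2.2, the sample space in this section is $(0,1)$, so that $\Omega_0=\mathbb R$. Besides $\mathcal G_\infty$ we consider
$$\mathcal G_\gamma=\Big\{G:\int\exp(|\theta/\tau|^\gamma)\,dG\le2\Big\},\qquad 1<\gamma<\infty,$$
with $\tau>0$ fixed. Put $q=\gamma/(\gamma-1)$, and $q=1$ if $\gamma=\infty$.

For $x\in[0,1]$ we have $e^{-|\theta|}\le c(\theta)e^{\theta x}\int h\le e^{|\theta|}$. For finite $\gamma$ we also have $|\theta|^ke^{|\theta|}\le C^{k+1}(k!)^{1/\gamma}\exp(|\theta/\tau|^\gamma)$. Hence, for $1<\gamma\le\infty$, $G\in\mathcal G_\gamma$ and $x\in[0,1]$,
$$\alpha_G(x)\ge1/C,\qquad|\alpha_G^{(k)}(x)|\le C^{k+1}(k!)^{1/\gamma}. \tag{4}$$
In particular $|\phi_G|\le M$ for a constant $M$.

### 2.1 Conversion to a Problem about Polynomials

A *weight* is a positive integrable function $w$ on a bounded interval. Let $\|\cdot\|_w$ be the norm of $L^2(w)$, and let $p_0,p_1,\dots$ be the orthonormal polynomials. Define
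$$K_m(x;w)=\sum_{k<m}p_k(x)^2,\qquad H_m(x;w)=\sum_{k<m}p_k'(x)^2,\qquad T_m(w)=\int H_m\,w.$$
Then $\int K_mw=m$. Moreover, $K_m(x;w)$ and $H_m(x;w)$ are the maxima of $P(x)^2$ and $P'(x)^2$ over polynomials with $\deg P<m$ and $\|P\|_w\le1$. Multiplying $w$ by a constant does not change $T_m(w)$.

The first lemma imitates a polynomial by a signed mixture. Write $|P|_1$ for the sum of the absolute values of the coefficients of $P$.

**Lemma 2.1.** *Let $\deg P<m$ and $0<\delta\le1/16$. There is a real sum $e(x)=\sum_{l=0}^{2m}\sigma_le^{l\delta x}$ such that*
$$\sum_l|\sigma_l|\le2(16/\delta)^m|P|_1,\qquad \max_{[0,1]}\big(|e-P|\vee|e'-P'|\big)\le(64\delta)^m|P|_1.$$

When $\gamma=\infty$ we may assume $\theta_1=0$ in this section. Indeed, replacing $h$ by $e^{\theta_1x}h$ and $\theta$ by $\theta-\theta_1$ affects neither the regret nor (P).

**Lemma 2.2.** *Let $G_0$ be any member of $\mathcal G_\infty$ if $\gamma=\infty$, and the point mass at $0$ otherwise. Fix $\varepsilon\in(0,1)$ and put $m=\lfloor(1-\varepsilon)q\lambda_n/2\rfloor$. There are sets $\mathcal G^{(n)}\subset\mathcal G_\gamma$, shrinking to $G_0$ in total variation, such that*
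$$r_n^*(\mathcal G^{(n)})\ge(1-o(1))\,T_m(h/\alpha_{G_0})/n.$$

### 2.2 The Size of $T_m$

**Lemma 2.3.** *Let $w$ be a weight on $(0,1)$, and let $u(x)=x^{\beta_0}(1-x)^{\beta_1}$ with $\beta_0,\beta_1>-1$.*

*(a) $T_m(w)\ge4\sum_{k<m}k^2$.*

*(b) $T_m(u)\sim16\kappa m^4$.*

*(c) If $w/u$ has positive finite limits at $0$ and $1$, then $T_m(w)\ge(1-o(1))T_m(u)$.*

*(d) For fixed $M'$, $T_m(ue^{-V})\le(1+o(1))T_m(u)$ uniformly over all $M'$-Lipschitz functions $V$.*

### 2.3 The Lower Bounds

Insert Lemma 2.3(a)–(c) into Lemma 2.2 and let $\varepsilon\downarrow0$. This proves the first two parts of the next theorem. The third part, proved in Section 5, shows that the rate also cannot be improved for individual priors.

**Theorem 2.1.** *Let $(a,b)=(0,1)$ and $1<\gamma\le\infty$.*

*(i) For every carrier, $\liminf n\lambda_n^{-3}r_n^*(\mathcal G_\gamma)\ge q^3/6$.*

*(ii) Under (P), $\liminf n\lambda_n^{-4}r_n^*(\mathcal G_\gamma)\ge\kappa q^4$.*

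*(iii) Under (P), for any sequence of estimators $\phi_n$, the priors with $\limsup n\lambda_n^{-4}r(\phi_n,G)\ge\kappa$ form a residual subset of $\mathcal G_\infty$ in the weak topology. In particular, such priors exist.*

A carrier on the whole line can come arbitrarily close to the same rate.

**Theorem 2.2.** *Given $\Theta$ and positive numbers $\varepsilon_n\to0$, there is a carrier in Case I, with $\Omega_0=\mathbb R$, such that $r_n^*(\mathcal G_\infty)\ge\varepsilon_n\lambda_n^4/n$ for infinitely many $n$.*

## 3 An Empirical Bayes Estimator That Attains the Lower Bound

Assume $(*)$ or (P). The class of priors is $\mathcal G_\infty$ in Cases I and II, and $\mathcal G_\gamma$ with $1<\gamma\le\infty$ on $(0,1)$. In each setting there is an $M\ge1$ with $|\phi_G|\le M$, so $\ln\alpha_G$ is $M$-Lipschitz on $(a,b)$.

Since $\Theta$ is interior to $\Omega_0$, the tails of $X$ are uniformly exponential. Choose $R=C_0\ln n$ so that $P_G(|X|>R)\le1/n$ throughout the class, and put $\mathcal X=(a,b)\cap[-R,R]$. Fix $\varepsilon\in(0,1/4)$. The constants $C$ may depend on $\varepsilon$, whereas $c_1,c_2,c_3$ depend only on $M$.

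### 3.1 Construction of the Estimator

**A pilot estimate.** Cut $\mathcal X$ into at most $C\ln n$ intervals $I_j$ of positive length at most $\varepsilon$, and pick $x_j\in I_j$. Let $\hat\pi_j$ be the relative frequency of $I_j$ among the first $n_1=\lceil\varepsilon n\rceil$ observations. Define
$$U_j=\frac{\hat\pi_j+3\varepsilon^{-2}n^{-1}\ln n}{(1-\varepsilon)\int_{I_j}h},\qquad \tilde\alpha(x)=e^{M\varepsilon}\min_jU_je^{M|x-x_j|}. \tag{5}$$
Then $\ln\tilde\alpha$ is $M$-Lipschitz.

**A regular minorant of $h$.** Under $(*)$, choose a compact interval $[s,t]\subset(a,b)$ so large that the monotone functions $g$ are defined from $s$ and $t$ outward. Let $u=1$ on $[s,t]$, $u=g/g(s)$ to its left, and $u=g/g(t)$ to its right. We may take $t-s\ge1/\varepsilon$ in Case I and $t-s\ge1-\varepsilon$ in Case III. When working under (P), take $u=x^{\beta_0}(1-x)^{\beta_1}$ instead.

In every case $h/u$ is bounded away from zero and has positive finite limits at both ends. Hence there are a positive piecewise linear function $\rho$, constant near each end, and a compact set $\mathcal K\subset(a,b)$ such that
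$$\rho u\le h\ \text{ on }(a,b),\qquad h\le(1+\varepsilon)\rho u\ \text{ off }\mathcal K. \tag{6}$$
The function $\ln\rho$ is bounded and Lipschitz.

**Blocks.** A block consists of intervals $I\subset J$, a weight $v$ on $J$, and an integer $m$. With $Q=\sqrt{\ln n}$ and a large constant $C_*\ge C_0$, we use the following blocks.

| Setting | $I$ | $J$ | $v(x)$ | $m$ |
|---|---|---|---|---|
| III or (P) | $(0,1)$ | $(0,1)$ | $\rho(x)u(x)$ | $\lceil(1+\varepsilon)q\lambda_n/2\rceil$ |
| II | $(0,R]$ | $(0,2R)$ | $\rho(x)u(x\wedge R)$ | $\lceil C_*\ln n\rceil$ |
| I, centre | $[-Q,Q]$ | $[-Q,Q]$ | $\rho(x)u(x)$ | $\lceil3\lambda_n\rceil$ |
| I, right | $(Q,R]$ | $[Q/2,R]$ | $\rho(x)u(x\vee Q)$ | $\lceil C_*\ln n\rceil$ |

Case I also has a left block, defined symmetrically. In each setting the intervals $I$ partition $\mathcal X$. By the monotonicity of $u$, we have $v\le h$ on $J$, and $v=\rho u$ on $I$.

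For each block, let $w=v/\tilde\alpha$ on $J$ and $w=0$ elsewhere. With $p_k$ orthonormal for $w$, put
$$\alpha_n(x)=\sum_{k<m}p_k(x)\,\frac1{n-n_1}\sum_{i>n_1}\frac{p_k(X_i)w(X_i)}{h(X_i)}. \tag{7}$$
For $x\in I$ with $\alpha_n(x)>0$, the estimator is
$$\phi_n(x)=\Big(\frac{\alpha_n'(x)}{\alpha_n(x)}\vee(-M)\Big)\wedge M. \tag{8}$$
At all other points set $\phi_n(x)=0$.

### 3.2 The Regret of the Estimator

The first two lemmas reduce the regret to integrals of $H_m$ and $K_m$.

**Lemma 3.1.** *Let $B=\{x\in\mathcal X:\tilde\alpha(x)>(1+c_1\varepsilon)\alpha_G(x)\}$, for a suitable $c_1$. There is an event $\mathcal E$ of probability at least $1-1/n$, determined by the first $n_1$ observations, on which*
$$\alpha_G\le\tilde\alpha\ \text{ on }(a,b),\qquad\int_Bf_G\le C(\ln n)^2/n.$$

**Lemma 3.2.** *Let $E'$ denote expectation given the first $n_1$ observations. On $\mathcal E$, every block satisfies*
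$$n\,E'\!\int_{I\setminus B}(\phi_n-\phi_G)^2f_G\le(1+c_2\varepsilon)\int_IH_m(x;w)\frac h{\tilde\alpha}\,dx+C\int_IK_m(x;w)\frac h{\tilde\alpha}\,dx+1.$$

The next lemma is the key estimate. It assumes no smoothness of $u$ and no lower bound on it.

**Lemma 3.3.** *Let $w=ue^{-V}$ be a weight on a bounded interval $J$, where $V$ is $M'$-Lipschitz. Suppose $u$ is constant on a subinterval of length $L>0$, and does not increase as $x$ moves away from that subinterval. Then*
$$T_m(w)\le\Big(\frac{m^2+3M'|J|\,m}{L}\Big)^2.$$

The last lemma handles $\mathcal K$, where $h$ may be much larger than $v$.

**Lemma 3.4.** *Let $0<d\le1$, $d\le\ell\le m/d$ and $\xi>0$. If $w(y)\ge\xi e^{-M|y-x|}$ on $[x-d,x+\ell]$, then*
$$K_m(x;w)+H_m(x;w)\le C\xi^{-1}m^3\ell^{-3/2},$$
*where $C$ depends only on $d$ and $M$.*

We now combine these estimates. On $I\setminus\mathcal K$, (6) gives $h/\tilde\alpha\le(1+\varepsilon)w$. For $x\in I\cap\mathcal K$, Lemma 3.4 applies with a fixed small $d$ and $\xi=1/(C\tilde\alpha(x))$. We take $\ell=R$ in Case II, where $u$ is nondecreasing, and $\ell=d$ otherwise. Since $\int_{\mathcal K}h<\infty$, the right side in Lemma 3.2 is at most
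$$(1+c_3\varepsilon)T_m(w)+Cm+Cm^3\ell^{-3/2}. \tag{9}$$
The last term is absent for the two outer blocks of Case I. The event $\mathcal E^c$, the set $B$ and the complement of $\mathcal X$ together add at most $C(\ln n)^2/n$ to the regret.

It remains to bound $T_m(w)$. We use $V=\ln\tilde\alpha-\ln\rho$, whose Lipschitz constant is bounded independently of $n$ and the data.

*Case III.* Lemma 3.3 with $L\ge1-\varepsilon$ gives $T_m(w)\le(1+o(1))m^4/(1-\varepsilon)^2$, where $m\sim(1+\varepsilon)q\lambda_n/2$. The other terms of (9) are $O(m^3)$.

*Condition (P).* For the same $m$, Lemma 2.3(b) and (d) give $T_m(w)\le(16\kappa+o(1))m^4$.

*Case II.* The function $u(x\wedge R)$ is nondecreasing, and constant on $(R,2R)$. Lemma 3.3 with $L=R$ gives $T_m(w)=O((\ln n)^2)$. The last term of (9) is $O((\ln n)^{3/2})$.

*Case I.* In the central block $L\ge1/\varepsilon$ and $|J|=o(m)$, so (9) is at most $(1+c_3\varepsilon)(81\varepsilon^2+o(1))\lambda_n^4$. In each outer block $L=Q/2$, so (9) is $O((\ln n)^3)=o(\lambda_n^4)$.

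In Case II we keep $\varepsilon$ fixed. In the other cases we use the estimator with $\varepsilon=1/k$ at sample size $n$, where $k=k(n)\to\infty$ sufficiently slowly. On $(0,1)$ with $\gamma=\infty$ we may also take $\Theta=[-k,k]$ at stage $k$, because the limiting constants do not involve $\Theta$. This proves the main theorem.

**Theorem 3.1.** *Under $(*)$ there are empirical Bayes estimators $\phi_n$ such that*
$$\sup_{G\in\mathcal G_\infty}r(\phi_n,G)\le\begin{cases}o(\lambda_n^4/n)&\text{in Case I},\\[2pt] O((\ln n)^2/n)&\text{in Case II},\\[2pt] (1/16+o(1))\,\lambda_n^4/n&\text{in Case III}.\end{cases}$$
*More generally, for $1<\gamma\le\infty$ there are estimators whose maximum regret over $\mathcal G_\gamma$ is at most $(q^4/16+o(1))\lambda_n^4/n$ in Case III, and at most $(\kappa q^4+o(1))\lambda_n^4/n$ under (P). On $(0,1)$ with $\gamma=\infty$, the estimators can be chosen without knowledge of $\Theta$.*

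Theorems 2.1 and 3.1 together give the following.

**Corollary 3.1.** *(i) Under (P), for $1<\gamma\le\infty$,*
$$r_n^*(\mathcal G_\gamma)\sim\frac{q^4}{32}\Big(\frac1{1+\beta_0}+\frac1{1+\beta_1}\Big)\frac1n\Big(\frac{\ln n}{\ln\ln n}\Big)^4.$$
*(ii) The largest value of $\limsup n\lambda_n^{-4}r_n^*(\mathcal G_\infty)$ over families satisfying $(*)$ is $1/16$. It is attained by every carrier on $(0,1)$ with positive finite limits at both ends.*

## 4 Examples

**Example 1.** (*Truncated exponential family*). Let $h=1$ on $(0,1)$. For this family Gupta and Li (2001, Example 4) obtained $O(n^{-1}(\ln n)^6(\ln\ln n)^3)$. Corollary 3.1 gives
$$r_n^*(\mathcal G_\infty)\sim\frac{\lambda_n^4}{16n},\qquad r_n^*(\mathcal G_2)\sim\frac{\lambda_n^4}{n}.$$
Passing from bounded to subgaussian priors therefore costs exactly a factor of $16$.

**Example 2.** (*von Mises–Fisher concentration*). On the unit sphere of $\mathbb R^k$, $k\ge2$, let $X$ be the cosine of the angle between the observation and a known mean direction. Then $h(x)=(1-x^2)^{(k-3)/2}$ on $(-1,1)$. Mapping this interval affinely onto $(0,1)$ doubles $\theta$ and multiplies the regret by $4$. Hence $r_n^*(\mathcal G_\infty)\sim\lambda_n^4/\{32(k-1)n\}$.

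**Example 3.** (*Gamma and discontinuous carriers*). The carriers $x^{s-1}$ with $s\ge1$, and $\sum_{l\ge0}(l+1)1\{l<x\le l+1\}$, were considered by Singh (1979) and belong to Case II. For $\theta_1<\theta_2<0$, Theorem 3.1 gives regret $O((\ln n)^2/n)$.

## 5 Proofs

We use two standard results.

The first is the estimate $|P_k^{(j,j)}(y)|\le Ck^{-1/2}(1-y^2)^{-j/2-1/4}$ for Jacobi polynomials, with $j=0,1$, $k\ge1$ and $|y|<1$ (Szegő, 1975, Theorem 7.32.2). Expanding in Legendre polynomials and rescaling, it yields, for $\deg P<N$,
$$P(x)^2\le\frac{CN}{(d\ell)^{1/2}}\int_{x-d}^{x+\ell}P^2,\qquad P'(x)^2\le\frac{CN^3}{(d\ell)^{3/2}}\int_{x-d}^{x+\ell}P^2. \tag{10}$$

The second is the van Trees inequality (Gill and Levit, 1995). Consider a smooth model whose parameter $t$ ranges over a cube, with Fisher information $\mathcal I(t)$ per observation. Give $t$ a smooth density that vanishes on the boundary and has information matrix $\mathcal I_0$. For a smooth real function $\chi$, any estimator $\hat\chi$ and any unit vector $z$,
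$$E(\hat\chi-\chi(t))^2\ge\frac{(E\,z\cdot\nabla\chi(t))^2}{nE\,z^\top\mathcal I(t)z+z^\top\mathcal I_0z}. \tag{11}$$

**Proof of Lemma 2.1.** The function $F(y)=P(\delta^{-1}\ln(1+y))$ is analytic for $|y|<1$. On $|y|\le1/2$ it is bounded by $A=\delta^{-m}|P|_1$, so its Taylor coefficients satisfy $|F_j|\le2^jA$. Put
$$e(z)=\sum_{j\le2m}F_j(e^{\delta z}-1)^j.$$
Expanding the powers gives $\sum_l|\sigma_l|\le A\sum_{j\le2m}4^j\le2\cdot16^mA$.

For complex $|z|\le2$ we have $|e^{\delta z}-1|\le4\delta$ and $F(e^{\delta z}-1)=P(z)$. Therefore
$$|e(z)-P(z)|\le A\sum_{j>2m}(8\delta)^j\le(64\delta)^m|P|_1.$$
Cauchy's estimate on discs of radius one gives the same bound for the derivative on $[0,1]$. ∎

**Proof of Lemma 2.2.** Write $\alpha_0=\alpha_{G_0}$ and $w=h/\alpha_0$. Take $\delta=\theta_2/(2m)$ if $\gamma=\infty$, and $\delta=m^{-1/q}$ otherwise. In both cases $\delta^m=n^{-(1-\varepsilon)/2+o(1)}$.

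The weight $w$ is bounded below on $[1/3,2/3]$. Expansion in the Legendre polynomials of that interval shows that $|p_k|_1\le C^m=n^{o(1)}$ for $k<m$. Lemma 2.1 thus provides sums $e_k=\sum_l\sigma_{kl}e^{l\delta x}$ with
$$|\sigma_{kl}|\le A_n=n^{(1-\varepsilon)/2+o(1)},\qquad \max_{[0,1]}\big(|e_k-p_k|\vee|e_k'-p_k'|\big)=o(1/m), \tag{12}$$
uniformly in $k<m$.

Put $s_n=n^{-1/2}\ln n$. For $t\in[-s_n,s_n]^m$ define
$$a_l(t)=ms_nA_n+\sum_kt_k\sigma_{kl},\qquad\alpha_t(x)=\alpha_0(x)+\sum_{l=0}^{2m}a_l(t)e^{l\delta x},\qquad Z_t=\int\alpha_th.$$
Then $0\le a_l(t)\le n^{-\varepsilon/2+o(1)}$. Obtain a prior $G_t$ by adding to $G_0$ the mass $a_l(t)/c(l\delta)$ at each point $l\delta$, and dividing by $Z_t$. Its marginal density is $\alpha_th/Z_t$, and its Bayes estimator is $\phi_t=\alpha_t'/\alpha_t$.

The points $l\delta$ lie in $\Theta$ if $\gamma=\infty$, and in $[0,2m^{1/\gamma}]$ otherwise. So $e^{l\delta}$, $1/c(l\delta)$ and, for finite $\gamma$, $\exp((l\delta/\tau)^\gamma)$ are all at most $e^{Cm}=n^{o(1)}$. Consequently, uniformly in $t$, we have $G_t\in\mathcal G_\gamma$, $G_t\to G_0$ in total variation, $Z_t\to1$, and $\alpha_t/\alpha_0\to1$ uniformly on $[0,1]$. Let $\mathcal G^{(n)}=\{G_t\}$.

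For a unit vector $z$, write $e_z=\sum_kz_ke_k$. The score in direction $z$ is $e_z/\alpha_t$ minus its mean. By (12),
$$z^\top\mathcal I(t)z\le Z_t^{-1}\int e_z^2\,h/\alpha_t\le1+o(1).$$
Give the coordinates of $t$ independent densities $s_n^{-1}\cos^2(\pi t_k/(2s_n))$. Then $z^\top\mathcal I_0z=\pi^2/s_n^2=o(n)$.

Fix $x$. Apply (11) with $\chi(t)=\phi_t(x)$ and $z_k=p_k'(x)/\sqrt{H_m(x;w)}$. Using (12) and $K_m\ge p_0^2>0$, we get
$$\alpha_t(x)\,z\cdot\nabla\chi(t)=e_z'(x)-\phi_t(x)e_z(x)\ge\sqrt{H_m(x;w)}-(M+1)\sqrt{K_m(x;w)}.$$
Call the right side $D(x)$. Averaging over $t$ and the data, (11) gives
$$E(\phi_n(x)-\phi_t(x))^2\ge(1-o(1))\frac{D_+(x)^2}{n\alpha_0(x)^2}$$
uniformly in $x$. Since $f_{G_t}\ge(1-o(1))\alpha_0h$, the average regret is at least $(1-o(1))\|D_+\|_w^2/n$. Finally,
$$\|D_+\|_w\ge\sqrt{T_m(w)}-(M+1)\sqrt m,$$
and $m=o(T_m(w))$ by Lemma 2.3(a). ∎

**Proof of Lemma 2.3.** (a) Let $\omega_k>0$ be the leading coefficient of $p_k$. Then $\omega_{k-1}/\omega_k=\int(x-\frac12)p_{k-1}p_kw\le\frac12$. Hence $\|p_k'\|_w\ge\int p_k'p_{k-1}w=k\omega_k/\omega_{k-1}\ge2k$.

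(b) Put $\beta=\beta_0+\beta_1$ and $U=x(1-x)u$. The orthonormal polynomials for $u$ satisfy Jacobi's equation $(Up_k')'=-k(k+\beta+1)up_k$. So, for $k\ge1$, the polynomial $P=p_k'/\sqrt{k(k+\beta+1)}$ has norm one in $L^2(U)$ and is orthogonal there to all polynomials of lower degree. In particular $\int xPP'U=k-1$.

Expanding the identity $\int(xP^2U)'=0$ gives
$$(1+\beta_1)\int\frac{P^2U}{1-x}=2k+\beta+1.$$
By symmetry, $(1+\beta_0)\int P^2U/x$ has the same value. Since $u=U/x+U/(1-x)$,
$$\|p_k'\|_u^2=k(k+\beta+1)(2k+\beta+1)\Big(\frac1{1+\beta_0}+\frac1{1+\beta_1}\Big).$$
Summation proves (b). We have also shown that
$$\int x(1-x)H_m(x;u)\,u\,dx\le Cm^3. \tag{13}$$

(c) Choose a positive affine function $S_0$ on $[0,1]$ with $S_0^2w/u\to1$ at both ends. Put
$$j=\lceil\sqrt m\rceil,\qquad m'=m-2j-1,\qquad S=S_0\,(1-x(1-x))^j.$$
We claim that $\|PS\|_w\le(1+o(1))\|P\|_u$ uniformly over $\deg P<m'$. Given $\eta>0$, we have $S^2w\le(1+\eta)u$ outside a compact subset of $(0,1)$. On that subset $S\le Ce^{-\sqrt m/C}$, while $P^2\le Cm\|P\|_u^2$ by (10). Since $w$ is integrable, the claim follows.

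Now $\deg(PS)<m$ and $|S'|\le C\sqrt m\,S$. Choosing $P$ extremal for $H_{m'}(x;u)$ gives
$$(1+o(1))\sqrt{H_m(x;w)}\ge S(x)\Big(\sqrt{H_{m'}(x;u)}-C\sqrt{mK_{m'}(x;u)}\Big).$$
On the set $W=\{x:x(1-x)\le m^{-3/4}\}$ we have $S^2w/u\to1$ uniformly. The triangle inequality in $L^2(W,w)$ therefore yields
$$(1+o(1))\sqrt{T_m(w)}\ge\Big(\int_WH_{m'}(x;u)\,u\Big)^{1/2}-Cm.$$
By (13), the last integral is at least $T_{m'}(u)-Cm^{15/4}$. Part (b) completes the proof.

(d) We may assume $V(0)=0$. Put $w=ue^{-V}$, and let $S$ be the Bernstein polynomial of $e^{-V/2}$ of degree $j=\lceil\sqrt m\rceil$. Uniformly in $V$, we have $S^2e^V\to1$ and $|S'/S|\le C$ on $[0,1]$.

If $\deg P<m$ and $\|P\|_w\le1$, then $\|PS\|_u\le1+o(1)$. From $P'S=(PS)'-(S'/S)PS$ we obtain
$$\sqrt{H_m(x;w)\,w}\le(1+o(1))\Big(\sqrt{H_{m+j}(x;u)\,u}+C\sqrt{K_{m+j}(x;u)\,u}\Big).$$
Take $L^2(dx)$ norms and apply (b). ∎

**Proof of Theorem 2.1(iii).** Truncating $\phi_n$ to $\Theta$ does not increase its regret, so assume it takes values in $\Theta$. Weak convergence of priors in $\mathcal G_\infty$ implies uniform convergence of $\alpha_G$ and $\phi_G$ on $[0,1]$. Hence $G\mapsto r(\phi_n,G)$ is continuous, and the sets
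$$\mathcal O_N=\{G:\ n\lambda_n^{-4}r(\phi_n,G)>\kappa-1/N\ \text{ for some }n\ge N\}$$
are open. They are dense by Lemmas 2.2 and 2.3, because $G_0$ in Lemma 2.2 is arbitrary. The space $\mathcal G_\infty$ is compact and metrizable, so Baire's theorem applies to $\bigcap_N\mathcal O_N$. ∎

**Proof of Theorem 2.2.** We take $h=\sum_{i\ge1}\eta_i1_{(-i,i)}$ with $0<\eta_i\le e^{-i^2}$. Any such carrier is in Case I and has $\Omega_0=\mathbb R$.

Suppose $\eta_1,\dots,\eta_j$ have been chosen, and let $h_j$ be the partial sum. It is a carrier on $(-j,j)$ with positive limits at both ends. By Theorem 2.1(ii) and rescaling, its minimax regret is at least $(1-o(1))\lambda_n^4/(64j^2n)$. Choose $n_j>n_{j-1}$ such that this minimax regret strictly exceeds $\varepsilon_n\lambda_n^4/n$ at $n=n_j$.

Suppose two families are within total variation distance $\zeta$ for every $\theta\in\Theta$. Then the risks of any $\Theta$-valued empirical Bayes estimator differ by at most $(n+1)\zeta(\theta_2-\theta_1)^2$. The Bayes risks differ by at most $\zeta(\theta_2-\theta_1)^2$. So there is a $\zeta_j\in(0,1)$ such that the strict inequality at $n_j$ persists for $h$ whenever $\eta_i\le\zeta_je^{-i^2}$ for all $i>j$. Set $\eta_{j+1}=e^{-(j+1)^2}\min_{i\le j}\zeta_i$ and continue inductively. ∎

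**Proof of Lemma 3.1.** Let $\pi_j=\int_{I_j}f_G$ and $b_n=3\varepsilon^{-2}n^{-1}\ln n$. By Bernstein's inequality, $|\hat\pi_j-\pi_j|\le\varepsilon\pi_j+b_n$ except with probability at most $2n^{-3}$. Let $\mathcal E$ be the event that this holds for all $j$.

The ratio $\pi_j/\int_{I_j}h$ is an average of $\alpha_G$ over $I_j$. It is therefore within a factor $e^{M\varepsilon}$ of every value of $\alpha_G$ on $I_j$. On $\mathcal E$ this gives $e^{M\varepsilon}U_j\ge\alpha_G(x_j)$, and the Lipschitz property of $\ln\alpha_G$ yields $\tilde\alpha\ge\alpha_G$.

If $\pi_j\ge2b_n/\varepsilon$ and $x\in I_j$, then on $\mathcal E$
$$\tilde\alpha(x)\le e^{2M\varepsilon}U_j\le e^{3M\varepsilon}\frac{1+2\varepsilon}{1-\varepsilon}\,\alpha_G(x)\le(1+c_1\varepsilon)\alpha_G(x).$$
The remaining intervals have total probability at most $Cb_n\ln n$. ∎

**Proof of Lemma 3.2.** Write $\alpha=\alpha_G$. Let $P$ be its Taylor polynomial at $0$ of degree $m-1$, and put $\delta_n=\sup_J(|\alpha-P|\vee|\alpha'-P'|)$. We first check that, uniformly in $G$,
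$$\delta_n^2\int_Jh/\alpha=o(1/n). \tag{14}$$

On $(0,1)$, (4) gives $\delta_n\le C^m(m!)^{-1/q}=n^{-(1+\varepsilon)/2+o(1)}$, and the integral is bounded.

In Cases I and II, we have $|\alpha^{(k)}|\le M^k\alpha$ and $C^{-1}e^{-M|x|}\le\alpha(x)\le Ce^{M|x|}$. If $J\subset[-y,y]$ with $y\ge1$, it follows that
$$\delta_n\le Ce^{My}(Cy/m)^m,\qquad\int_Jh/\alpha\le Ce^{2My}.$$
For $y=Q$ and $m=\lceil3\lambda_n\rceil$, the left side of (14) is at most $n^{-3+o(1)}$. For $y=2R$ and $m=\lceil C_*\ln n\rceil$, it is at most $n^{-2}$ once $C_*$ is large enough. This proves (14).

Now work on $\mathcal E$, and put $\Delta=\alpha_n-\alpha$. By (7), $E'\alpha_n=\Pi\alpha$, where $\Pi$ is the orthogonal projection in $L^2(w)$ onto polynomials of degree less than $m$. Since $w\alpha\le h$,
$$(n-n_1)\operatorname{Var}'\big(\alpha_n'(x)\big)\le\int\Big(\sum_{k<m}p_k'(x)p_k(y)\Big)^2\frac{w(y)^2\alpha(y)}{h(y)}\,dy\le H_m(x;w).$$
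The bias function is $\Pi(\alpha-P)-(\alpha-P)$. Also $\|\Pi(\alpha-P)\|_w^2\le\delta_n^2\int w=o(1/n)$ by (14). Therefore, for $x\in J$,
$$E'\Delta'(x)^2\le\frac{1+2\varepsilon}{n}H_m(x;w)+2\delta_n^2,\qquad E'\Delta(x)^2\le\frac{1+2\varepsilon}{n}K_m(x;w)+2\delta_n^2, \tag{15}$$
where the second bound is obtained in the same way as the first.

If $|\Delta|\le\varepsilon\alpha$, then $\alpha_n\ge(1-\varepsilon)\alpha$ and $\alpha_n'/\alpha_n-\phi_G=(\Delta'-\phi_G\Delta)/\alpha_n$. Otherwise $(\phi_n-\phi_G)^2\le4M^2\le4M^2\Delta^2/(\varepsilon\alpha)^2$. In both cases
$$(\phi_n-\phi_G)^2f_G\le\Big(\frac{1+\varepsilon}{(1-\varepsilon)^2}\Delta'^2+C\Delta^2\Big)\frac h\alpha.$$
On $I\setminus B$ we have $1/\alpha\le(1+c_1\varepsilon)/\tilde\alpha$. Integrating and applying (14) and (15) proves the lemma. ∎

**Proof of Lemma 3.3.** Extend $u$ by zero outside $J$. Let $x_0$ be the midpoint of the subinterval on which $u$ is constant. By monotonicity, $e^{-V}du=\nu_+-\nu_-$ for finite positive measures $\nu_+$ and $\nu_-$. They are carried by $x\le x_0-L/2$ and $x\ge x_0+L/2$, respectively. For every polynomial $P$, integration by parts gives
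$$\int P'w=\int P\,d\nu_--\int P\,d\nu_++\int PV'w. \tag{16}$$

Consider the $m\times m$ matrix $D_{jk}=\int p_jp_k'w$. It is strictly upper triangular, and its squared Frobenius norm is $T_m(w)$. Thus
$$\|D+D^\top\|_F^2=2T_m(w),\qquad\operatorname{tr}(D+D^\top)=0.$$
Taking $P=p_jp_k$ in (16), we find $D+D^\top=A_--A_++A_0$, where
$$(A_\pm)_{jk}=\int p_jp_k\,d\nu_\pm,\qquad(A_0)_{jk}=\int p_jp_kV'w.$$
The matrices $A_\pm$ are positive semidefinite, and $A_0$ has operator norm at most $M'$. Put $F_\pm=\operatorname{tr}A_\pm=\int K_m\,d\nu_\pm$. Since the trace of $D+D^\top$ vanishes,
$$|F_+-F_-|\le M'm. \tag{17}$$

Next take $P=(x-x_0)K_m(x;w)$ in (16). Because $\int(x-x_0)p_kp_k'w=k$, the left side equals $m+2\sum_{k<m}k=m^2$. The right side is at least $(L/2)(F_++F_-)-M'|J|m$. Hence
$$\frac{F_++F_-}{2}\le\frac{m^2+M'|J|m}{L}. \tag{18}$$

Positive semidefiniteness gives $\|A_\pm\|_F\le F_\pm$ and $\operatorname{tr}(A_+A_-)\ge0$. So $\|A_--A_+\|_F^2\le F_+^2+F_-^2$, and
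$$\sqrt{T_m(w)}\le\Big(\frac{F_+^2+F_-^2}{2}\Big)^{1/2}+M'\sqrt m\le\frac{F_++F_-}{2}+\frac{|F_+-F_-|}{2}+M'\sqrt m.$$
Now use (17), (18) and $L\le|J|$. ∎

**Proof of Lemma 3.4.** Put $j=\lceil M\ell\rceil$ and $S(y)=(1-(y-x)/\ell)^j$. Then $j\le Cm$, $j/\ell\le C$, and $S(y)^2\le Ce^{-M|y-x|}$ on $[x-d,x+\ell]$.

Let $\deg P<m$ and $\|P\|_w\le1$. Then $\int_{x-d}^{x+\ell}(PS)^2\le C/\xi$. Moreover, $P(x)=(PS)(x)$ and $P'(x)=(PS)'(x)+(j/\ell)P(x)$. Applying (10) to $PS$ gives
$$P(x)^2+P'(x)^2\le C\xi^{-1}\big(m\ell^{-1/2}+m^3\ell^{-3/2}\big).$$
Since $\ell\le m/d$, the first term is at most a constant multiple of the second. ∎

## 6 Summary and Discussion

Under the conditions of Gupta and Li (2001), with $\Theta$ interior to $\Omega_0$, the worst-case minimax regret is asymptotic to $(\ln n/\ln\ln n)^4/(16n)$. It is attained by their own truncated exponential example. For that example the upper bound falls by a factor of order $(\ln n)^2(\ln\ln n)^7$, and their lower bound $1/n$ rises to meet it. On the whole line the regret is always $o(\lambda_n^4/n)$, and Theorem 2.2 shows that no fixed faster rate holds for all of Case I.

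Chen and Wu (2026) bound the regret by the squared operator norm of differentiation times a density estimation error. This is sharp in order for the normal family. For $h=1$ on $(0,1)$, the squared operator norm is already of order $m^4$, so multiplying it by an error of order $m/n$ would lose a factor $m$. The linear estimator (7) pays only the squared Hilbert–Schmidt norm $T_m$, which is also of order $m^4$.

The results have some limits. An individual carrier in Case I or III can admit a faster rate than the general bound, and for the normal family the result of Chen and Wu is stronger than Theorem 3.1. We have not proved a lower bound in Case II. Unbounded priors are treated only on a bounded sample space and for $\gamma>1$.

## References

[1] Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

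[2] Dörfler, P. (1987). New inequalities of Markov type. *SIAM J. Math. Anal.* **18**, 490–494.

[3] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

[4] Gupta, S. S. and Li, J. (2001). Empirical Bayes estimation with kernel sequence method. Technical Report 01-11, Department of Statistics, Purdue University.

[5] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**, 1647–1684.

[6] Li, J., Gupta, S. S. and Liese, F. (2005). Convergence rates of empirical Bayes estimation in exponential family. *J. Statist. Plann. Inference* **131**, 101–115.

[7] Pensky, M. (1998). Empirical Bayes estimation based on wavelets. *Sankhyā* A **60**, 214–231.

[8] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

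[9] Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 157–163.

[10] Singh, R. S. (1979). Empirical Bayes estimation in Lebesgue-exponential families with rates near the best possible rate. *Ann. Statist.* **7**, 890–902.

[11] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society, Providence.
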